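# The Price of Imperfect Sensors for Integrated Learning and Planning in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba (2016) showed how to plan from example traces when the goal has treelike resolution proofs of Strahler number $s$ from rules that are almost always *seen* to hold. With $n$ attributes and horizon $T$, his guarantee multiplies the error of the rules by $O((nT)^{s-1})$, a blow-up that he suggested an on-line agent might avoid. We determine the best possible blow-up when the rules almost always hold but the sensors are imperfect. We consider agents that use polynomially many episodes, with an open-loop reference policy and constant $s$.

If some attributes are hidden and the others are masked independently at any fixed positive rate, the optimal exponent is exactly $s-2$, for rules about the non-hidden attributes. If readings are instead flipped at any fixed rate between $0$ and $1/2$, and the rules have constant width $k$, the optimal blow-up is $(nT)^{\min\{k,s-1\}/2}$ up to logarithmic factors.

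The lower bounds are unconditional and hold for every agent, including on-line agents that interact with the environment. The matching upper bounds limit the number of traces, not the running time.

**Keywords:** POMDPs, PAC-Semantics, Strahler number, population recovery, lower bounds

## 1. Introduction

An agent can benefit from a rule without writing it down. If some collection of rules is visibly satisfied on most traces, then a theorem prover, run on each trace separately, can check their consequences with only an additive loss in accuracy (Juba, 2013a; Juba, 2016, Theorem 8). Juba (2016, Theorem 10) builds a planner on this observation. Its failure probability can exceed the error of the rules by a factor $O((nT)^{s-1})$. He attributes this loss to the construction of an explicit policy, and asks whether choosing actions on-line would remove it.

Both theorems require the rules to be *witnessed*: every clause must have a literal that is observed, correctly, to be true. A sensor that drops one reading in a hundred can violate this requirement on nearly every trace, even if the rules are never false. Juba points out that frame axioms are often unwitnessed (his Section 4), and regards observation noise as mainly affecting the evaluation of the goal (his Section 2.1).

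We ask how far his results extend to the most benign sensor faults, which are independent and occur at a known rate. We find that these faults can force a polynomial blow-up on every agent, however it represents its policy.

### 1.1 Formulation of the Problem

We keep Juba's goals, policies and proofs, and change the sensors in one of two ways.

- *Lossy* sensors mask readings independently, and some attributes are never shown. This is one of the masking processes that Juba allows, but we ask only that the rules be true, rather than witnessed.
- *Noisy* sensors flip readings independently. Here we ask that the rules be witnessed before the flips.

In both cases, the rules are promised to hold *simultaneously* with probability $1-\epsilon$. So there really is a policy that fails with probability at most $\epsilon$.

### 1.2 Techniques and Results

For constant $s\ge2$, the optimal worst-case blow-up with polynomially many episodes is as follows.

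| Sensors | Rules | Achievable | Necessary |
|---|---|---|---|
| Lossy | any width | $O((nT)^{s-2})$ | $(nT)^{s-2-\alpha}$, for every $\alpha>0$ |
| Noisy | constant width $k$ | $\tilde O((nT)^{\min\{k,s-1\}/2})$ | $\tilde\Omega((nT)^{\min\{k,s-1\}/2})$ |

With noisy sensors and rules of unbounded width, no polynomial blow-up is achievable. All of the lower bounds use one step and two actions, so exploration plays no role.

Behind the first row is a limit on estimation from erased samples (Lemma 9). The probability of any single conjunction can be estimated from such samples, so the union bound approximates the probability of a $B$-term DNF within a factor $B$. We show that a factor $B^{1-\alpha}$ is impossible, however small the fixed erasure rate. The proof hides uncovered cells in a random tiling. This takes exponentially many variables, so we apply it at constant size and amplify it with a truncated tensor product.

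Behind the second row is an estimator that beats the union bound by a square root for every CNF of constant width (Lemma 13). It discards clauses that the noisy readings suggest are redundant.

These results do not settle Juba's question in its original setting, where the rules are witnessed without noise. They show that a positive answer could not extend to either kind of sensor fault.

## 2. Preliminaries

### 2.1 Factored POMDPs and Sensors

States lie in $\{0,1\}^n$. An episode has at most $T$ actions, so its states are described by at most $V=n(T+1)$ *variables*. The goal is a DNF $G$, evaluated in the state where the policy stops. The background knowledge is a CNF $\Phi$ over states and actions that holds on every trajectory.

A *masking process* replaces some entries of each state by $*$, in a random way that may depend on the state. A CNF is *witnessed* if each of its clauses has an unmasked true literal.

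**Definition 1 (Sensors)** *With* lossy sensors *of rate $p\in(0,1)$, a known set of* hidden *attributes is always masked. Every other variable is* visible*, and is masked independently with probability $p$. With* noisy sensors *of rate $\nu\in(0,1/2)$, an arbitrary masking process is applied, and then each unmasked entry is flipped independently with probability $\nu$.*

The rates are known constants.

Example traces come from a known reference policy $\Pi^*$. An action sequence is *$\mu$-typical* if $\Pi^*$ begins with it with probability at least $\mu$. We take $\Pi^*$ to be open-loop, meaning that it ignores its observations.

Some such restriction is needed even with perfect sensors. Suppose the initial state shows a uniform $x\in\mathbb Z_3$ and $\Pi^*$ plays $x$. Every action is then $1/3$-typical, but the traces cannot reveal whether the one successful action is $x+1$ or $x+2$.

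### 2.2 Proofs

A leaf of a binary tree has *Strahler number* one. An internal node has the larger of its children's numbers, plus one if they are equal.

We use the standard equivalence between treelike resolution refutations and *search trees*. A search tree for a CNF queries variables, and each leaf is labeled by a clause that the path to it falsifies. The translations in both directions do not increase the Strahler number.

A search tree is *reduced* if no path repeats a variable and no clause is already falsified at an internal node. Reducing a tree does not increase its Strahler number. A reduced tree of Strahler number $s$ has at most $\sum_{i\le s-1}\binom Vi\le(V+1)^{s-1}$ leaves.

### 2.3 Decision Tree Policies

A decision tree policy interleaves actions with tests of single readings. A branch $\lambda$ determines an action sequence $a_\lambda$ and an event $E_\lambda$, which says that each reading lies in a specified subset of $\{0,1,*\}$.

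Write $\Pr_\lambda$ and $\mathbb E_\lambda$ for probability and expectation when $a_\lambda$ is executed regardless of the readings. The policy fails with probability
$$\sum_\lambda\Pr\nolimits_\lambda[E_\lambda\wedge\neg G].$$

Let $\Gamma_\lambda$ consist of $\neg G$ at the end of the branch, together with the clauses of $\Phi$ about the steps up to that point, with the actions $a_\lambda$ substituted. Every unsuccessful execution of $a_\lambda$ satisfies $\Gamma_\lambda$.

**Definition 2 (Certified policy)** *A* certificate *for $\lambda$ is a CNF $\psi_\lambda$ of* rules *about the states along the branch, together with a search tree for $\Gamma_\lambda\wedge\psi_\lambda$ of Strahler number at most $s$.*

- *With lossy sensors, the rules mention only visible variables, and they* fail *if they are false on the trajectory.*
- *With noisy sensors, the rules* fail *if they are not witnessed before the flips.*

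*A policy is* $(s,\epsilon)$-certified *if its branches have certificates with $\sum_\lambda\Pr_\lambda[E_\lambda\wedge\psi_\lambda\text{ fails}]\le\epsilon$.*

The rules $\psi_\lambda$ matter only when $\lambda$ is taken, so they may include premises supplied by its tests. We may assume that certificates are reduced and that every rule labels a leaf.

**Definition 3 (Blow-up)** *An agent has* blow-up $R$ *if it uses $\mathrm{poly}(n,T,b,1/\mu,1/\gamma,\log(1/\delta))$ training episodes and has the following guarantee. Whenever there is an $(s,\epsilon)$-certified policy with at most $b$ branches, all $\mu$-typical, then with probability $1-\delta$ the trained agent fails with probability at most $R(\epsilon+\gamma)$.*

Juba's Strahler-$s$ policies have $b=O((nT)^{s-1})$. Our upper bounds use only traces of $\Pi^*$. Our lower bounds let the agent choose its own actions during training and use unlimited computation.

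### 2.4 Three Tools

The first tool is a standard moment-matching construction, dual to the Chebyshev bound of Linial and Nisan (1990); see also Wu and Yang (2019).

**Lemma 4** *For every integer $d\ge1$ and $\theta\in(0,1)$, there are distributions $U_0,U_1$ on $[0,1]$ with equal moments up to order $d$, such that $U_1$ is supported on $[\theta,1]$ and $U_0(u\ne0)\le d^2\theta$.*

**Proof** Let $u_i=\frac{1+\theta}2-\frac{1-\theta}2\cos\frac{i\pi}d$ for $0\le i\le d$. Lagrange interpolation gives coefficients $c_i$ of sign $(-1)^i$ such that $f(0)=\sum_ic_if(u_i)$ for all polynomials $f$ of degree at most $d$.

Let $\tanh a=\sqrt\theta$. Taking $f=1$ gives $\sum c_i=1$. Taking the degree-$d$ Chebyshev polynomial of $\frac{1+\theta-2u}{1-\theta}$ gives $\sum|c_i|=\cosh(2da)$. So the positive coefficients sum to $\cosh^2(da)$ and the negative ones to $-\sinh^2(da)$. Put
$$U_1=\frac{\sum_{i\text{ even}}c_i\delta_{u_i}}{\cosh^2(da)},\qquad U_0=\frac{\delta_0+\sum_{i\text{ odd}}|c_i|\delta_{u_i}}{\cosh^2(da)}.$$
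The moments agree, and $U_0(u\neq0)=\tanh^2(da)\le d^2\tanh^2a=d^2\theta$. ■

For a signed measure $D$ on states, $\tilde D$ denotes its image under the sensors and $\|D\|$ its $\ell_1$ norm.

Given distributions $D^+,D^-$ on states, define two POMDPs $\mathcal M_0,\mathcal M_1$ with $T=1$. Both start in the same fixed state, which violates the goal. In $\mathcal M_w$, action $w$ draws the next state from $D^+$ and action $1-w$ draws it from $D^-$. The reference policy is uniform, so $\mu=1/2$.

**Lemma 5** *Suppose $D^-(\neg G)\ge0.99$ and $\|\tilde D^+-\tilde D^-\|\le1/(100m)$. Then every agent that uses $m$ training episodes fails with probability at least $0.48$ in $\mathcal M_0$ or in $\mathcal M_1$.*

**Proof** In an environment where both actions draw from $D^+$, there is an action $w$ that the trained agent takes with probability at most $1/2$. Coupling the training episodes shows that in $\mathcal M_w$ it takes $w$ with probability at most $0.51$. Otherwise it stops or takes $1-w$, and then it fails with probability at least $0.99$. ■

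The third tool reduces planning to estimation. A *score* is a possibly randomized real function of one trace.

**Lemma 6** *Suppose that for every $\beta\in(0,1/2)$, branch $\lambda$, and certificate with rules $\psi$, there is a score $g$ with $|g|\le\mathrm{poly}(V,1/\beta)$ and*
$$\Pr\nolimits_\lambda[E_\lambda\wedge\neg G]-\beta\;\le\;\mathbb E_\lambda g\;\le\;R\,\Pr\nolimits_\lambda[E_\lambda\wedge\psi\text{ fails}]+\beta.\tag{1}$$
*Then some agent has blow-up $R$. It outputs a decision tree policy that fails with probability at most $R\epsilon+\gamma$.*

**Proof** Take $\beta=\gamma/(4b)$. There are at most $(T+1)/\mu$ typical sequences, $8^V$ events $E_\lambda$, and $2^{\mathrm{poly}(V)}$ reduced certificates. By Hoeffding's inequality and a union bound, polynomially many traces suffice to estimate all of the means $\mathbb E_\lambda g$ within $\beta$, with probability $1-\delta$. For each $\lambda$ we use the traces that begin with $a_\lambda$.

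Among the typical policies with at most $b$ branches, choose a policy and certificates that minimize the sum of the estimates. By the left side of (1), its failure probability is at most this sum plus $2b\beta$. By the right side, the sum is at most $R\epsilon+2b\beta$. ■

## 3. Learning and Planning with Lossy Sensors

**Theorem 7 (Lower bound for lossy sensors)** *Fix $p\in(0,1)$, $s\ge3$, $\alpha\in(0,1)$ and $C\ge1$. For all large $n$, there are two POMDPs with lossy sensors, $n$ attributes, two actions, $T=1$, and the same goal and background knowledge, with the following properties.*

1. *In each, one action is $(s,\epsilon)$-certified for $\epsilon=n^{-(s-2)+\alpha}$.*
2. *Every agent that uses at most $n^C$ training episodes fails with probability at least $0.48$ in one of them.*

Taking $\gamma=\epsilon$ and $\delta=0.1$ in Definition 3 gives $0.48\le0.1+2R\epsilon$. So every agent has blow-up $\Omega(n^{s-2-\alpha})$.

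We first construct a hard DNF without limiting its number of variables.

**Lemma 8 (Hidden holes)** *For integers $2\le d<q$, there are a DNF $F_0$ with $q$ terms and only negative literals, and distributions $P_0,Q_0$, such that*
$$P_0(F_0)\ge\tfrac12,\qquad Q_0(F_0)\le d^3/q,\qquad\|\tilde P_0-\tilde Q_0\|\le6e^{-pd/2}.$$
*Here every variable is masked independently with probability $p$.*

**Proof** There is a variable $x_{i,A,c}$ for each $i\in[d]$, $A\subseteq[q]$ and $c\in[K]$, where $K$ is chosen below. It says that tile $i$ covers the set $A$ of cells; the index $c$ only provides copies. The term for a cell $t\in[q]$ is the conjunction of $\neg x_{i,A,c}$ over all $i$, $c$ and $A\ni t$. Thus $F_0$ says that some cell is uncovered.

*The distributions.* Given $u\in[0,1/d]$, draw an assignment as follows.

1. Draw $\pi$ uniformly from the simplex $\{\pi\in\mathbb R^d_{\ge0}:\sum_i\pi_i=1\}$, and let $w=(1-u)\pi$.
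2. Independently for each cell, put it in $A_i$ with probability $w_i$, or leave it uncovered with probability $u$.
3. For each $i$, set $x_{i,A_i,c}=1$ for one uniformly random $c$. Set all other variables to zero.

Apply Lemma 4 with $\theta=d/q$, and scale both distributions by $1/d$. Now $U_1$ is supported on $[1/q,1/d]$ and $U_0(u\ne0)\le d^3/q$.

Reweight both distributions by $(1-u)^{d-1}$. The normalizing constant $Z$ is the same for both, because their moments agree. Reweighting does not decrease the mass at zero. Let $P_0$ draw $u$ from the reweighted $U_1$, and $Q_0$ from the reweighted $U_0$. Then $P_0(F_0)\ge1-(1-1/q)^q\ge1/2$ and $Q_0(F_0)\le d^3/q$.

*An idealized view.* Let $I$ be the set of tiles whose $1$ is not masked. It contains each tile independently with probability $1-p$, independently of the assignment. We first compare the laws of $(I,(w_i)_{i\in I})$ under $P_0$ and $Q_0$. Write $l=d-|I|$ and $W=\sum_{i\in I}w_i$.

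For fixed $u$ and $1\le l\le d-1$, the vector $(w_i)_{i\in I}$ has density
$$\frac{(d-1)!}{(l-1)!}\cdot\frac{(1-u-W)^{l-1}}{(1-u)^{d-1}}\qquad\text{on }\{W<1-u\}.$$
The reweighting cancels the denominator. So on $\{W<1-1/d\}$, the two densities are
$$\frac{(d-1)!}{Z\,(l-1)!}\int(1-u-W)^{l-1}\,U_j(du),\qquad j=0,1.$$
They are equal, since the integrand is a polynomial in $u$ of degree less than $d$. If $l=d$ nothing is revealed, and if $l=0$ then $W\ge1-1/d$. Hence the two laws agree outside the event $W\ge1-1/d$.

That event implies $\sum_{i\notin I}\pi_i\le1/d$. For $1\le l\le d-1$, this sum is distributed as the $l$th smallest of $d-1$ uniform points in $[0,1]$. It is therefore at most $1/d$ with probability at most $\binom{d-1}ld^{-l}\le1/l!\le2^{1-l}$. The last bound also holds for $l=0$ and $l=d$.

Since $l\sim\mathrm{Bin}(d,p)$, the event has probability at most $2(1-p/2)^d$ under either law. So the idealized views are within $4e^{-pd/2}$ in $\ell_1$.

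*The actual view.* From the idealized view we can simulate the sets $(A_i)_{i\in I}$, and hence the readings of those tiles, exactly and without knowing $u$. For $i\notin I$, we simulate a block of zeros masked independently.

The true readings of such a block differ only in that one uniformly chosen copy of $A_i$ is forced to be masked. Their likelihood ratio against the simulation is $X/(pK)$, where $X\sim\mathrm{Bin}(K,p)$ counts the masked copies of $A_i$. So the $\ell_1$ error is at most $\mathbb E|X/(pK)-1|\le(pK)^{-1/2}$ per tile. Choose $K$ so that $2d(pK)^{-1/2}\le2e^{-pd/2}$. ■

The conjunction of independent copies of $F_0$ has a larger gap between its two probabilities, but the copies make the two cases no harder to distinguish. To improve both quantities, we use the low-order part of a tensor power as the second distribution.

**Lemma 9 (The union bound is nearly optimal)** *Fix $p,\alpha\in(0,1)$ and $C\ge1$. For all large $B$, there are a DNF $F$ with at most $B$ terms, at most $B^\alpha$ variables and only negative literals, and distributions $P,Q$, such that*
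$$P(F)\ge1-1/B,\qquad Q(F)\le B^{-1+\alpha},\qquad\|\tilde P-\tilde Q\|\le B^{-C}.$$

**Proof** Let $q$ be a large constant and $d=\lceil\ln^2q\rceil$. Apply Lemma 8, and write $\eta=d^3/q<1$ and $\tau=6e^{-pd/2}<1$. Set $L=\lfloor\log_{7q}B\rfloor$ and $h=\lceil\alpha L/2\rceil$.

Let $F_1$ be the conjunction of $L$ disjoint copies of $F_0$, written as a DNF with $q^L$ terms. For $J\subseteq[L]$, let $\Delta_J$ be the product of the signed measure $P_0-Q_0$ on the copies in $J$ with $Q_0$ on the other copies. Then $P_0^{\otimes L}=\sum_J\Delta_J$. Define
$$\Xi=\sum_{|J|<h}\Delta_J.$$

The total mass of $\Xi$ is $1$, because $\Delta_J$ has total mass zero unless $J=\emptyset$. Also $\|\Xi\|\le\sum_J2^{|J|}=3^L$. Split $\Xi=\Xi_+-\Xi_-$ into its positive and negative parts, and let $Y=\|\Xi_+\|=1+\|\Xi_-\|\in[1,3^L]$. Then
$$P_1=\frac{P_0^{\otimes L}+\Xi_-}Y,\qquad Q_1=\frac{\Xi_+}Y$$
are probability distributions. They satisfy
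$$P_1(F_1)\ge6^{-L},\qquad Q_1(F_1)\le\sum_{|J|<h}2^{|J|}\eta^{L-|J|}\le3^L\eta^{L-h}.$$

Moreover $P_1-Q_1=\frac1Y\sum_{|J|\ge h}\Delta_J$. The copies are masked independently, so $\|\tilde\Delta_J\|\le\tau^{|J|}$, and therefore $\|\tilde P_1-\tilde Q_1\|\le2^L\tau^h$.

Finally, let $F$ be the disjunction of $7^L$ disjoint copies of $F_1$, with $P$ and $Q$ the corresponding product distributions. Then $F$ has $(7q)^L\le B$ terms and $O(L7^L)$ variables, and
$$P(F)\ge1-e^{-(7/6)^L},\qquad Q(F)\le21^L\eta^{L-h},\qquad\|\tilde P-\tilde Q\|\le14^L\tau^h.$$
The first bound exceeds $1-1/B$ for large $B$. As $B\to\infty$, the base-$B$ logarithms of the number of variables and of the other two bounds tend to
$$\frac{\ln7}{\ln7q},\qquad\frac{\ln21+(1-\alpha/2)\ln\eta}{\ln7q},\qquad\frac{\ln14+(\alpha/2)\ln\tau}{\ln7q}.$$
As $q\to\infty$, these tend to $0$, $-1+\alpha/2$ and $-\infty$. So a sufficiently large constant $q$ gives the lemma. ■

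**Proof (of Theorem 7)** Let $r=s-2$ and $B=\lfloor n/(2r)\rfloor$. Take $F,P,Q$ from Lemma 9 with parameters $\alpha/(2r)$ and $C+1$.

The state has $r$ components, padded to $n$ attributes with constants. Component $j$ has a visible copy of the variables of $F$. For each term $t$ of $F$, it also has a hidden attribute $f_{j,t}$ equal to the value of that term. Let $X_{j,t}$ be the set of variables of that term in component $j$. The goal and background knowledge are
$$G=\bigvee_{j\le r}\bigwedge_t\neg f_{j,t},\qquad\Phi=\bigwedge_{j,t}\ \bigwedge_{x\in X_{j,t}}(\neg f_{j,t}\vee\neg x).$$
In the initial state all visible attributes are zero, so the goal is false.

For each tuple $(t_1,\dots,t_r)$ of terms, the rules $\psi$ contain the disjunction of all variables in $X_{1,t_1}\cup\dots\cup X_{r,t_r}$, in the final state. Thus $\psi$ is false exactly when $F$ holds in every component.

The search tree queries the attributes $f_{1,t}$ in turn. If all are zero, a clause of $\neg G$ is falsified. At the first one, it moves to component $2$, and so on. Having found $f_{1,t_1}=\dots=f_{r,t_r}=1$, it queries the variables of these terms in turn. A one falsifies a clause of $\Phi$, and all zeros falsify a rule.

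This last stage has Strahler number two, and each of the $r$ earlier stages adds at most one. So the tree has Strahler number at most $s$.

Let $D^+$ draw the components independently from $Q$, and $D^-$ from $P$. For large $n$:

- the rules fail under $D^+$ with probability $Q(F)^r\le n^{-r+\alpha}$;
- the goal fails under $D^-$ with probability $P(F)^r\ge0.99$;
- $\|\tilde D^+-\tilde D^-\|\le rB^{-C-1}\le1/(100n^C)$.

Lemma 5 completes the proof. ■

### 3.1 A Matching Upper Bound

**Theorem 10 (Upper bound for lossy sensors)** *Fix $p\in(0,1)$ and $s\ge2$, and suppose $H$ of the $V$ variables are hidden. Some agent, with no bound on its running time, has blow-up*
$$R=\sum_{i=0}^{s-2}\binom Hi=O((nT)^{s-2}).$$
*In particular, $R=1$ if $s=2$ or if no attribute is hidden.*

We use the following form of lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017, proof of Theorem 4 and Proposition 9). For each $p<1$ there is a constant $c$ such that, for all $V$ and $\beta\in(0,1/2)$, some $\phi:\{0,\dots,V\}\to[-\beta^{-c},\beta^{-c}]$ satisfies
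$$\bigl|\mathbb E\,\phi(\mathrm{Bin}(v,1-p))-\mathbf 1[v=0]\bigr|\le\beta\qquad(0\le v\le V).\tag{2}$$

**Proof** Fix a branch and a reduced certificate. A *rule leaf* is a leaf labeled by a clause of $\psi$. For a trajectory $x$, let $N(x)$ count the rule leaves whose paths agree with $x$ on all visible variables. We claim that
$$\mathbf 1[\neg G]\le N(x)\le R\cdot\mathbf 1[\psi\text{ fails}].\tag{3}$$

If the goal fails, then $x$ satisfies $\Gamma_\lambda$, so it reaches a rule leaf. If $N(x)\ge1$, then $x$ falsifies a rule, because rules mention only visible variables. It remains to show $N(x)\le R$.

Since the tree is reduced, the parent of a rule leaf queries a visible variable. Consider an internal node of Strahler number at most $\sigma$, with at most $H'$ hidden variables not yet queried. We show by induction that at most $\sum_{i\le\sigma-2}\binom{H'}i$ counted leaves lie below it.

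- If the node queries a visible variable, only one child matters. That child is a single leaf, or the induction hypothesis applies to it.
- If the node queries a hidden variable, a child that is a leaf contributes nothing. One child has Strahler number at most $\sigma-1$. So the total is at most $\sum_{i\le\sigma-2}\binom{H'-1}i+\sum_{i\le\sigma-3}\binom{H'-1}i=\sum_{i\le\sigma-2}\binom{H'}i$.

This proves (3).

For a rule leaf $z$, let $W_z$ be the visible variables on its path and $v_z$ the values that the path gives them. Let $\pi_z$ be the probability that the tests of $E_\lambda$ on $W_z$ pass when $x_{W_z}=v_z$. This is a known number. Define
$$g_z=\pi_z\cdot\phi\bigl(\#\{\text{readings in }W_z\text{ that contradict }v_z\}\bigr)\cdot\mathbf 1[\text{the tests outside }W_z\text{ pass}],$$
where $\phi$ satisfies (2) with accuracy $\beta'=\beta/(V+1)^{s-1}$.

Given $x$, the last two factors are independent. So $\mathbb E[g_z\mid x]$ is within $\beta'$ of $\Pr[E_\lambda\mid x]\cdot\mathbf 1[x_{W_z}=v_z]$. Hence $g=\sum_zg_z$ has conditional mean within $\beta$ of $\Pr[E_\lambda\mid x]N(x)$. By (3), it satisfies (1), and Lemma 6 applies. ■

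### 3.2 Discussion

If we set $p=0$ in the POMDPs of Theorem 7, the rules are witnessed whenever they are true. Juba's reasoning algorithm then certifies the good action with no blow-up, even though the attributes $f_{j,t}$ remain hidden. Theorem 10 shows that random masking alone causes no blow-up either. The loss comes from their combination: a proof that splits into cases on hidden attributes can use many overlapping rules, and lossy readings do not reveal how much their failures overlap.

## 4. Extension to Noisy Sensors

With noisy sensors, a blow-up appears even without masking or background knowledge.

**Theorem 11 (Lower bound for noisy sensors)** *Let $s\ge2$, $k\ge1$ and $r=\min\{k,s-1\}$. There is a constant $c$, depending only on $r$, for which the following holds. Let $m\ge1$, and suppose*
$$\epsilon=\left(\frac{c\log^3(2m)}{\nu n}\right)^{r/2}<1.$$
*Then there are two POMDPs with noisy sensors, $n$ attributes, two actions, $T=1$, the same goal, and no masking or background knowledge, with the following properties.*

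1. *In each, one action is $(s,\epsilon)$-certified by rules of width $r$.*
2. *Every agent that uses $m$ training episodes fails with probability at least $0.48$ in one of them.*

Taking $\gamma=n^{-r/2}$ shows that every agent has blow-up $\Omega((n/\log^3n)^{r/2})$.

**Proof** We first construct two distributions on $B$ bits, with parameters $d,\kappa\ge1$. Set
$$\vartheta=\sqrt{\frac{\nu d}{11B}},\qquad\theta=\frac\kappa{B\vartheta},\qquad\eta=d^2\theta=\kappa\sqrt{\frac{11d^3}{\nu B}}.$$
Assume $\eta<1$, which implies $\vartheta,\theta<1$. Take $U_0,U_1$ from Lemma 4. Draw $u$ from $U_1$ for $P$ and from $U_0$ for $Q$. Then set each bit to one independently with probability $u\vartheta$. We have
$$P(\text{some bit is one})\ge1-e^{-\kappa},\qquad Q(\text{some bit is one})\le\eta.$$

Compare the readings with those of the all-zero string. Given $u$, the likelihood ratio is $\prod_i(1+u\zeta_i)$. Under the readings of the all-zero string, the $\zeta_i$ are independent, with mean zero and variance
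$$\chi=\frac{\vartheta^2(1-2\nu)^2}{\nu(1-\nu)}\le\frac d{11B}.$$
Expand the product and average over $u$. The terms of degree at most $d$ are the same for $P$ and $Q$. By Cauchy–Schwarz and orthogonality,
$$\|\tilde P-\tilde Q\|^2\le\sum_{i>d}\binom Bi\chi^i\le\sum_{i>d}(e/11)^i\le4^{-d}.$$

Now take $B=\lfloor n/r\rfloor$, $\kappa=\ln(100r)$ and $d=\lceil\log_2(100rm)\rceil$. For a suitable $c$, we have $\eta^r\le\epsilon<1$.

The state consists of $r$ components of $B$ bits $x_{j,i}$, initially all ones, and padding. The goal is $\bigvee_j\bigwedge_i\neg x_{j,i}$. The rules are all clauses $\neg x_{1,i_1}\vee\dots\vee\neg x_{r,i_r}$ about the final state. Scanning each component in turn for a one gives a search tree of Strahler number at most $r+1\le s$.

Under $D^+=Q^{\otimes r}$ the rules fail with probability at most $\eta^r$. Under $D^-=P^{\otimes r}$ the goal fails with probability at least $0.99$. The readings are within $r2^{-d}\le1/(100m)$, so Lemma 5 applies. ■

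Without a bound on width, the situation is much worse. Use the same $P$ and $Q$ with $B=n$, $\kappa=n^{1/4}$ and $d=\lceil n^{1/8}\rceil$, so that $\eta=o(1)$. Start in the all-zero state, and let $\bigvee_ix_i$ be both the goal and the only rule. With $D^+=P$ and $D^-=Q$, one action is $(2,e^{-n^{1/4}})$-certified. Yet Lemma 5 applies for $m\le2^d/100$, so no polynomial blow-up is achievable.

For constant width, Theorem 11 is tight.

**Theorem 12 (Upper bound for noisy sensors)** *Fix $\nu\in(0,1/2)$, $s\ge2$ and $k\ge1$, and restrict certificates to rules of width at most $k$. Some agent, with no bound on its running time, has blow-up $O\bigl(V^{\min\{k,s-1\}/2}\log^{k^2/2}V\bigr)$.*

We require the following lemma.

**Lemma 13 (Thinning)** *Fix $\nu$ and $k$, and let $\psi$ have $M\ge1$ distinct clauses of width at most $k$. There is a score $g_0$, with $|g_0|=O(M)$, such that for every partial trace $\rho$, its mean on a noisy reading of $\rho$ is*

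- *zero, if $\psi$ is witnessed on $\rho$;*
- *between $1$ and $O(\sqrt M\log^{k^2/2}(2M))$, otherwise.*

**Proof** Fix $\rho$. For a literal $\ell$, let $z_\ell=0$ if $\rho$ makes $\ell$ true, and $z_\ell=1$ otherwise. For a set $S$ of literals, let $z_S=\prod_{\ell\in S}z_\ell$. Call a clause $c$ *open* if $z_c=1$. Then $\psi$ is witnessed exactly when no clause is open.

*Independent copies.* Choose $\nu'<1/2$ with $(\frac{1-\nu'}{\nu'})^{2k+2}\le\frac{1-\nu}\nu$. Let $\omega_x$ be the law of $2k+2$ independent readings of a bit $x$ at noise rate $\nu'$. On seeing a reading $y$, sample from
$$\frac{(1-\nu)\omega_y-\nu\omega_{1-y}}{1-2\nu}.$$
This is a distribution by the choice of $\nu'$. If the true bit is $x$, then averaging over $y$ gives exactly $\omega_x$.

Give each of the variable's two literals $k+1$ of these readings. For each reading, put
$$\hat z_\ell=\frac{\mathbf 1[\text{the reading falsifies }\ell]-\nu'}{1-2\nu'}.$$
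For a masked variable, put $\hat z_\ell=1$. We obtain $k+1$ arrays whose entries are all independent, with $\mathbb E\hat z_\ell=z_\ell$. Both $|\hat z_\ell|$ and $|\xi_\ell|$, where $\xi_\ell=\hat z_\ell-z_\ell$, are bounded by a constant $A\ge1$.

*A tail bound.* Let $f$ be a multilinear polynomial of degree at most $k$, with coefficient vector $a$. For $t\ge2$,
$$\Pr\bigl[\,|f(\xi)|>e(A\sqrt t)^k\|a\|_2\,\bigr]\le e^{-t}.\tag{4}$$
Indeed, we can write $f(\xi)=\mathbb E[f(A\sigma)\mid\xi]$ for independent uniform signs $\sigma$. Bonami's inequality says that a degree-$k$ polynomial in $\sigma$ has $L_t$ norm at most $(t-1)^{k/2}$ times its $L_2$ norm (O'Donnell, 2014, Theorem 9.21). Jensen's and Markov's inequalities then give (4).

*The procedure.* Order the clauses. Let $\deg(S)$ be the number of clauses of $\psi$ containing $S$. For a subfamily $\mathcal F$, let $\mathcal F_{<c}$ be its clauses that precede $c$, and define
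$$N_S(\mathcal F)=\sum_{c\in\mathcal F,\ c\supseteq S}z_{c\setminus S}.$$
Let $\hat N_S$ be the same expression in $\hat z$. Put $t=\ln(2^{k+2}M^2)$, $\Lambda=e(A\sqrt{2t})^k$ and $L_j=(3\Lambda)^{k-j}$.

> **Algorithm 1** Thin($\psi$)
>
> 1. Let $\mathcal F$ be the clauses of $\psi$.
> 2. For $j=k-1,\dots,0$, using a fresh array in each round: simultaneously delete every $c\in\mathcal F$ that has a subset $S$ of size $j$ with $\hat N_S(\mathcal F_{<c})>\Lambda L_{j+1}\sqrt{\deg(S)}$.
> 3. Using the last array, return $g_0=2\sum_{c\in\mathcal F}\prod_{\ell\in c}\hat z_\ell$.

Clearly $|g_0|\le2MA^k$. Given the final family, $g_0$ has mean $2N_\emptyset(\mathcal F)$, which is twice the number of surviving open clauses. This is zero if $\psi$ is witnessed.

*Few open clauses survive.* We maintain the following invariant before round $j$:
$$N_S(\mathcal F)\le L_{j+1}\sqrt{\deg(S)}\qquad\text{whenever }|S|>j.\tag{5}$$
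It holds initially, since $\deg(S)\le1$ when $|S|\ge k$.

Suppose it holds, and let $|S|=j$. Expanding the products gives
$$\hat N_S(\mathcal F_{<c})-N_S(\mathcal F_{<c})=\sum_{S'\ne\emptyset,\ S'\cap S=\emptyset}N_{S\cup S'}(\mathcal F_{<c})\prod_{\ell\in S'}\xi_\ell.$$
By (5), the squares of the coefficients sum to at most
$$L_{j+1}^2\sum_{S'}\deg(S\cup S')\le2^kL_{j+1}^2\deg(S).$$
The array is independent of $\mathcal F$. So by (4), the error exceeds $\Lambda L_{j+1}\sqrt{\deg(S)}$ in absolute value with probability at most $e^{-t}$.

Suppose no error in this round is that large. If some clause containing $S$ survives, let $c$ be the last one. Then the new value of $N_S$ is at most
$$N_S(\mathcal F_{<c})+1\le2\Lambda L_{j+1}\sqrt{\deg(S)}+1\le L_j\sqrt{\deg(S)}.$$
Deletions cannot increase the counts for larger sets, so the invariant continues.

There are at most $2^kM$ pairs $(S,c)$ over all rounds. So with probability at least $1-1/(4M)$, no error is too large, and at most $L_0\sqrt M$ open clauses survive.

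*One open clause survives.* Let $c^*$ be the first open clause, and let $S\subseteq c^*$. Since $z_S=1$, any clause counted by $N_S(\mathcal F_{<c^*})$ would be an earlier open clause. Hence this count is zero. When no error is too large, $c^*$ is therefore never deleted.

If some clause is open, we conclude that $1\le\mathbb Eg_0\le2L_0\sqrt M+1$. ■

**Proof (of Theorem 12)** A reduced certificate has $M=O(V^{\min\{k,s-1\}})$ rules. If it has none, the branch cannot fail and we use the score zero. Otherwise, we must combine Lemma 13 with the tests of the branch, which depend on the same noise.

The positions of the masks are known from the trace. If they already make $E_\lambda$ impossible, output zero. Otherwise, let $W$ be the unmasked variables for which $E_\lambda$ allows exactly one of the two bits. If $|W|>\ln(1/\beta)/\nu$, then $\Pr[E_\lambda\mid\rho]\le(1-\nu)^{|W|}\le\beta$, and again we output zero.

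In the remaining case, let $y$ be the readings. For $v\in\{0,1\}^W$, let $\pi(v)$ be the probability that a noisy reading of $v$ passes the tests on $W$. Let $y^v$ be $y$ with its entries in $W$ replaced by a fresh noisy reading of $v$. Output
$$g=\sum_{v\in\{0,1\}^W}\pi(v)\;g_0(y^v)\prod_{i\in W}\frac{\mathbf 1[y_i=v_i]-\nu}{1-2\nu}.$$
Since $|W|=O(\log(1/\beta))$, this score is polynomially bounded.

Given $\rho$, the product is independent of $g_0(y^v)$ and has mean $\mathbf 1[v=\rho_W]$. Therefore
$$\mathbb E[g\mid\rho]=\Pr[E_\lambda\mid\rho]\cdot\mathbb E[g_0\mid\rho].$$
If the goal fails, then $\psi$ is false, and so it is not witnessed. Lemma 13 now gives (1), and Lemma 6 applies. ■

## 5. Relationship to Other Work

Independent masking goes back to Decatur and Gennaro (1995). Juba (2013b) used it to reason from unwitnessed clauses under restricted distributions. He observed that estimating a DNF by population recovery appears to require exponentially long inclusion–exclusion. Lemma 9 shows that the difficulty is inherent, even for a very coarse approximation. Ge and Juba (2026) note that unrestricted masks can conceal the violations of a single clause. Under our lossy sensors, by contrast, the validity of every individual rule can be estimated. Rader et al. (2020) handle imprecise measurements in implicit learning by treating them as intervals.

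The closest lower bounds come from population recovery, introduced by Dvir et al. (2012). Polyanskiy et al. (2017) and De et al. (2017) showed that estimating the probability of one string to constant additive error takes $\exp(\Theta(n^{1/3}))$ noisy samples. For $r=1$, Theorem 11 is a multiplicative counterpart with the same threshold, and the example with one wide rule is in the same spirit. For erasures, those works give polynomial upper bounds for a single string. The obstruction in Lemma 9 arises only for unions.

Linial and Nisan (1990) determined how well a union can be approximated from its low-order intersections. A recent preprint (arXiv:2612.23797) addresses their question about adaptive queries. Our agents see whole samples, and with lossy sensors they can estimate intersections of every order, so matching low-order moments does not suffice.

Several of our ingredients are borrowed. Moment-matched mixtures of Bernoulli rates appear in that preprint and in Bogdanov et al. (2022). Related modifications of tensor powers appear in direct product theorems (Sherstov, 2012). Splitting one noisy bit into several independent ones is the cloning idea of Brennan et al. (2019). The induction over partial derivatives in Lemma 13 follows Kim and Vu (2000). To our knowledge, the tiling construction, the thinning estimator, and the two optimal exponents are new.

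## 6. Future Directions

Our agents search over all policies and certificates. We do not know whether the same exponents can be reached in polynomial time. Juba's original question is the analogous problem for witnessed rules, where an agent with unlimited time needs no blow-up.

Theorem 11 gives a polynomial blow-up even against $2^{n^c}$ episodes, for any $c<1/3$. Theorem 7 treats only polynomially many, because its basic construction uses exponentially many variables. It would be interesting to know whether subexponentially many lossy traces lower the exponent $s-2$.
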